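\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prn}[thm]{Proposition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\begin{document}
\title{On Combining Estimation Problems Under Quadratic Loss:\\ The Threshold for Uniform Dominance with Correlated Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nkurunziza (2015), extending Judge and Mittelhammer (2004), studied Stein rule-type combinations of an unbiased estimator with a correlated, possibly biased one. His sufficient condition for an improvement is that the dimension $k$ be at least 3, but the tuning constant depends on the unknown parameter. We ask when a single combination improves on the unbiased estimator at every parameter value. We define an index $d$ from the spectrum of a cross-covariance matrix, which may be nonsymmetric and indefinite and is only required to have no eigenvalue on the imaginary axis. In every dimension, a dominating combination exists if $d>2$, and none exists if $d<2$, whatever measurable weight is used. For $k\leqslant4$ we also settle the case $d=2$ and obtain an explicit necessary and sufficient condition. It shows that eigenvalues of opposite signs can make dominance possible when neither group does so alone. Singular covariance matrices are allowed, and the existence result extends to scale mixtures of normal distributions.
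\end{abstract}

\section{Introduction and statistical model}
\subsection{Introduction}
In regression one often has two estimators of the same $k$-vector of coefficients. The base estimator is unbiased. The competing estimator uses uncertain prior information and has an unknown bias. A Stein rule moves the first along the line joining it to the second, by an amount computed from the data. Since both usually come from the same sample, they are correlated.

Judge and Mittelhammer (2004) obtained a risk improvement under correlation for $k\geqslant5$. Nkurunziza (2015) lowered this to $k\geqslant3$ regardless of the correlation, for a class of weight functions, and also treated elliptically contoured and singular distributions. What is proved there is that the risk is a quadratic polynomial with finite coefficients in a tuning constant. The coefficients, and hence the improving constants, depend on the unknown parameter. This leaves open whether any one estimator in the class dominates the base estimator.

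The uniform results that we know for scalar weights concern particular weights and a nonnegative definite matrix whose trace exceeds a multiple of its largest eigenvalue. For a normal mean, Bock (1975) and Brown (1975) showed that spherically symmetric rules can dominate exactly when the trace of the covariance matrix exceeds twice its largest eigenvalue; see Tan (2015, Section~2). For combinations, sufficient conditions of this type appear in Green and Strawderman (1991), Hansen (2016), Rosenman {\em et al.} (2020) and Jing {\em et al.} (2026). Kim and White (2001) study shrinkage towards a correlated target in large samples. Matrix weights, as in Berger (1976), avoid trace conditions but leave the line joining the two estimators.

Under general correlation the relevant matrix need not be symmetric or definite. It is indefinite even for the competing estimator used by Judge and Mittelhammer. This general case is our subject.

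Section~\ref{sec:model} gives the model, and Section~\ref{sec:class} the estimators and their risk. The main results are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:ex} and a conclusion in Section~\ref{sec:con}. The technical proofs are in the Appendix.

\subsection{Statistical model and main contributions}\label{sec:model}
The base estimator $\hat\beta$ and the competing estimator $\tilde\beta$ satisfy
\begin{equation}\label{model}
\begin{pmatrix}\hat\beta\\ \tilde\beta\end{pmatrix}\sim
\mathcal N_{2k}\left(\begin{pmatrix}\beta\\ \beta+\gamma\end{pmatrix},
\begin{pmatrix}A&\Sigma\\ \Sigma'&\Phi\end{pmatrix}\right),
\end{equation}
with a known, possibly singular, covariance matrix. Put $U_1=\hat\beta-\beta$ and $D=\hat\beta-\tilde\beta$. Let $V$ be the range of $\Xi=\mathrm{cov}(D)$, and let $q=\dim V\geqslant1$. In the nonsingular case $q=k$. As in Nkurunziza (2015), we suppose that $\gamma\in V$.

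The mean in \eqref{model} ranges over a set that is invariant under translations by the range of the joint covariance matrix. One example is the set of all $(\beta,\gamma)\in\R^k\times V$. Another arises when $\beta$ is free and $\tilde\beta$ is an affine function of $\hat\beta$, as in restricted least squares.

The matrix $A-\Sigma'=\mathrm{cov}(D,\hat\beta)$ maps $\R^k$ into $V$. Let $M$ be its restriction to $V$, and let $a_1,\dots,a_q$ be the real parts of the eigenvalues of $M$, with multiplicity. The following is assumed throughout.

\medskip\noindent{\bf Assumption $(\mathcal H)$.} {\em None of $a_1,\dots,a_q$ is zero.}

\medskip\noindent This holds for almost every joint covariance matrix. It also holds for restricted least squares, where $A-\Sigma'=\Xi$.

We make three contributions. First, we define an index $d$ of $(a_1,\dots,a_q)$ and prove that $d=2$ is the threshold for uniform dominance in every dimension. The negative half covers all measurable weights of the two arguments $\hat\beta$ and $\tilde\beta$. Second, we solve the problem explicitly for $q\leqslant4$, which includes the two dimensions that Nkurunziza (2015) added to the earlier result. When the $a_i$ have both signs, the answer involves a quadratic inequality linking the positive and the negative ones. Third, we extend the existence result to a class of elliptically contoured distributions.

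\section{A class of Stein rule estimators and the risk function}\label{sec:class}
\subsection{A class of Stein rule-type estimators}
For a real $c$ and a real measurable $h$, let
\begin{equation}\label{class}
\hat\beta^S(h,c)=\hat\beta-c\,h(\hat\beta,\tilde\beta)\,(\hat\beta-\tilde\beta).
\end{equation}
Up to the sign of $c$, these are the estimators of Nkurunziza (2015). His Assumption $(\mathcal H_1)$ is that $\|D\|^2|h|$ is bounded, and his Assumption $(\mathcal H_2)$ is that $h$ depends only on $D$. Our dominating weights satisfy both. Our impossibility results assume neither.

An estimator {\em dominates} $\hat\beta$ if its mean squared error (MSE) is at most $\tr A$ at every parameter value and is smaller at some value.

\subsection{Risk function}
For $c\neq0$, the MSE is finite exactly when $\omega(h)=\E[h^2\|D\|^2]$ is finite, and then
\begin{equation}\label{mse}
\mathrm{MSE}(\hat\beta^S(h,c))=\tr A-2c\,\eta(h)+c^2\omega(h),\qquad \eta(h)=\E[h\,D'U_1].
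\end{equation}
We use a real Jordan basis of $V$ with small nilpotent parts. In this basis, for some $\mu>0$,
\begin{equation}\label{blocks}
M=\bigoplus_a \mathrm{sgn}(a)B_a,\qquad x_a'B_ax_a\geqslant\mu|x_a|^2 .
\end{equation}
Here $a$ runs over the distinct values among the $a_i$, all eigenvalues of $B_a$ have real part $|a|$, and $|\cdot|$ is the Euclidean norm of the coordinates $x=(x_a)$. Multiplying the basis by a scalar does not change \eqref{blocks}.

Let $X\sim\mathcal N_q(\theta,\Gamma)$ be the coordinate vector of $D$. Write $\varphi_\Gamma$ for the $\mathcal N(0,\Gamma)$ density, and $\varphi=\varphi_I$. If $h=h(X)$ is bounded, the identity of Stein (1981) reads
\begin{equation}\label{stein}
\eta(h)=\E[h(X)(MX)'\Gamma^{-1}(X-\theta)]=(\varphi_\Gamma*\LL h)(\theta),\qquad \LL h=\dv(h\,Mx),
\end{equation}
with derivatives in the sense of distributions. Below, $C$ is a finite positive constant that may change from line to line.

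\section{Main results}\label{sec:main}
We define the index, state three propositions, and combine them into the main theorems. Put $s_i=\mathrm{sgn}(a_i)$, $\OO=[0,\infty)^q$, and
\[
\nu(\tau)=\frac{\sum_i|a_i|\tau_i}{\max_i|a_i|\tau_i}\quad(\tau\in\OO\setminus\{0\}),\qquad
\Psi(y)=\sum_i|a_i|y_i-2\max_i|a_i|y_i\quad(y\in\R^q).
\]
The function $\Psi$ is concave and Lipschitz. On $\OO\setminus\{0\}$, $\Psi>0$ is equivalent to $\nu>2$, and it requires at least three nonzero coordinates.

For $S\subset\{1,\dots,q\}$, let $s_S$ have coordinates $s_i$ on $S$ and $0$ elsewhere. A {\em step} is a segment in $\OO$ from $\tau$ to $\tau+ts_S$, with $t$ of either sign, on which the coordinates outside $S$ vanish. One may think of $|a_i|\tau_i$ as the logarithm of the size of the bias in the $i$th eigendirection. A step then follows the flow $e^{tM}$, except that components below the noise level may stay there.

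An {\em $\alpha$-step} is a step with $|S|\geqslant3$ on which $\nu\geqslant\alpha$. An {\em $\alpha$-chain} is a finite succession of $\alpha$-steps and of arbitrary jumps in $\OO$. Its cost is the total length of its jumps in the maximum norm. Let $\rho_\alpha(\tau)$ be the infimum of the costs of $\alpha$-chains from $0$ to $\tau$. The function $\rho_\alpha$ is Lipschitz, positively homogeneous, and constant on every $\alpha$-step. Define
\begin{equation}\label{index}
d=\sup\{\alpha\geqslant1:\ \rho_\alpha(\tau)=0\text{ for some }\tau\neq0\},
\end{equation}
with $d=1$ if the set is empty. Replacing $M$ by $-M$ does not change $d$.

The inequality $d>2$ has a finite certificate. A {\em route} is a single point or a finite concatenation of steps. Its {\em clock} $t$ is the running sum of the parameters of the steps, plus an arbitrary constant. The route is {\em renewable} if, for some choice of this constant, each coordinate $\tau_i$ either vanishes somewhere on the route or equals $s_it$ throughout.

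\begin{prn}\label{certificate}
We have $d>2$ if and only if there is a renewable route on which $\Psi>0$.
\end{prn}

For a positive definite $M$, the single point $(1,\dots,1)$ is a renewable route, and $\Psi>0$ there is Bock's trace condition.

\begin{prn}\label{construction}
If $d>2$, there are a continuous function $h$ on $\R^q$ with $(1+|x|^2)|h|$ bounded, and a bounded function $P>0$, such that
\[
\varphi*\LL h\geqslant C^{-1}\varphi*P,\qquad h^2|x|^2\leqslant CP .
\]
Moreover, $\LL h=r_0+\dv r_1$ with $|r_0|+|r_1|\leqslant CP$.
\end{prn}

For the converse, say that a function $\rho$ on $\OO$ {\em moves} at $\tau$ if $t\mapsto\rho(\tau+ts_S)$, with $S=\{i:\tau_i>0\}$, is constant on no neighbourhood of $0$. For $E\subset\OO$, let $\mathcal S(E,f)$ be the sum of $e^{f(z)}$ over the $z\in\{0,1,\dots\}^q$ for which $z+[0,1)^q$ meets $E$.

A {\em barrier} is a sequence $\rho_1,\dots,\rho_J$ of nonnegative Lipschitz functions on $\OO$, vanishing at $0$, such that $\sum_j\rho_j(\tau)\geqslant|\tau|/C$ and, for some $\Lambda>0$,
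\begin{equation}\label{barrier}
\mathcal S\Big(\{\rho_j\text{ moves and }\rho_j\leqslant n\},\ \Psi-\Lambda\sum_{i<j}\rho_i\Big)\leqslant Cn^2
\qquad(j\leqslant J,\ n\geqslant1).
\end{equation}

\begin{prn}\label{obstruction}
If there is a barrier, no estimator of the form \eqref{class} dominates $\hat\beta$.
\end{prn}

The three propositions are proved in the Appendix.

\begin{thm}\label{main}
Consider model \eqref{model} under Assumption $(\mathcal H)$.
\begin{enumerate}
\item[(i)] If $d>2$, there are $c_0>0$ and a bounded $h$ satisfying $(\mathcal H_1)$ and $(\mathcal H_2)$, both free of $(\beta,\gamma)$, such that $\mathrm{MSE}(\hat\beta^S(h,c))<\tr A$ for every $c\in(0,c_0]$ and every parameter value.
\item[(ii)] If $d<2$, then $\hat\beta^S(h,c)$ does not dominate $\hat\beta$ for any $c$ and any measurable $h(\hat\beta,\tilde\beta)$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Scale the basis so that $\Gamma-I$ is positive definite, and take $h$ from Proposition~\ref{construction}. Convolving its first inequality with $\varphi_{\Gamma-I}$ gives $\eta(h)\geqslant C^{-1}\E P(X)$. Its second inequality gives $\omega(h)\leqslant C\,\E P(X)$. Now use \eqref{mse}.

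(ii) Take $d<\alpha<2$. By continuity and homogeneity, $\rho_\alpha(\tau)\geqslant|\tau|/C$. If $\rho_\alpha$ moves at $\tau$, there are two possibilities. Either $\nu(\tau)\leqslant\alpha$, and then $\Psi(\tau)\leqslant-|\tau|/C$; such points contribute $O(1)$ to \eqref{barrier}. Or $\tau$ has at most two nonzero coordinates, and then $\Psi(\tau)\leqslant0$; such points contribute $O(n^2)$. So $\rho_\alpha$ alone is a barrier.
\end{proof}

In dimensions up to four the threshold case can be decided as well. After replacing $M$ by $-M$ if necessary, suppose that at least half of the $a_i$ are positive, and label the positive ones $a_1\geqslant\dots\geqslant a_p$.

\begin{thm}\label{four}
Let $q\leqslant4$. Some estimator of the form \eqref{class} dominates $\hat\beta$ if and only if $d>2$. This happens if and only if one of the following holds:
\begin{enumerate}
\item[(A)] $a_j<a_{j+1}+\dots+a_p$ for some $j\leqslant p$;
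\item[(B)] $q=4$, $p=3$ and, with $b=-a_4$,
\[
\big|\,a_2(a_1-b)-a_2^2+a_3^2\,\big|<a_3(a_1+b).
\]
\end{enumerate}
\end{thm}
\begin{proof}
It suffices to show that (A) or (B) implies $d>2$, and that there is a barrier when both fail. Under (A), the indicator vector of $\{j,\dots,p\}$ is a renewable route with $\Psi>0$. From now on suppose that (A) fails.

{\em Case 1: $p\leqslant2$.} Put $\rho_1=\max_{a_i>0}\tau_i+\max_{a_i<0}\tau_i$, an empty maximum being $0$. It moves only where all nonzero coordinates have the same sign $s_i$. There are then at most two of them, so $\rho_1$ is a barrier.

{\em Case 2: $p=q$.} Order the coordinates as $\tau_{(1)}\geqslant\dots\geqslant\tau_{(q)}$, put $\tau_{(q+1)}=0$, and let $\rho_j=\tau_{(j)}-\tau_{(j+1)}$. This moves only where the support $S$ of $\tau$ has exactly $j$ elements. There, $\tau$ is within $C\sum_{i<j}\rho_i$ of $\rho_js_S$, and $\Psi(s_S)\leqslant0$ because (A) fails. For large $\Lambda$ the sum in \eqref{barrier} is therefore $O(n)$.

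{\em Case 3: $p=3$, $q=4$.} Here $a_1\geqslant a_2+a_3$. For $\zeta\in[0,1]$, the triangle inequalities give
\begin{align*}
\Psi(0,\zeta,\zeta,1-\zeta)>0&\iff\zeta\in I_1=\Big(\frac b{b+a_2+a_3},\ \frac b{b+a_2-a_3}\Big),\\
\Psi(1-\zeta,1,1,0)>0&\iff\zeta\in I_2=\Big(1-\frac{a_2+a_3}{a_1},\ 1-\frac{a_2-a_3}{a_1}\Big).
\end{align*}
Both intervals are nonempty and lie in $(0,1)$. Comparing endpoints shows that they meet exactly when (B) holds. If $\zeta\in I_1\cap I_2$, the two displayed points are joined by a step. This step is a renewable route, and $\Psi>0$ on it by concavity. Thus (B) implies $d>2$.

Suppose instead that a point $\zeta_0\in(0,1)$ separates $I_1$ and $I_2$. Let $m$ be the median of $\tau_1,\tau_2,\tau_3$, and set
\[
u=(m-\tau_1)^+,\qquad v=m+\tau_4,\qquad \rho_1=\max(\tau_1,\tau_2,\tau_3)-m,\qquad \rho_3=v .
\]
Let $\rho_2=\min(v,u/\zeta_0)$ if $I_2$ lies to the left of $I_1$, and $\rho_2=\max(v,u/\zeta_0)$ otherwise. Then $\rho_2=v$ when $u/v\in I_1$, and $\rho_2=u/\zeta_0$ when $u/v\in I_2$. Also $\rho_2\geqslant u$ and $\rho_1+\rho_3\geqslant\max_i\tau_i$. We check \eqref{barrier} for each function.

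The function $\rho_1$ moves only where exactly one $\tau_i$ with $i\leqslant3$ is nonzero. There $\rho_1=\tau_i$ and $\Psi=-|a_i\tau_i-b\tau_4|$, so the sum is $O(n)$.

Let $\tau^*$ be obtained from $\tau$ by lowering the largest of $\tau_1,\tau_2,\tau_3$ to $m$. This leaves $u$ and $v$ unchanged, and $|\tau-\tau^*|=\rho_1$. Because of the factor $e^{-\Lambda\rho_1}$, for $j=2,3$ it is enough to bound the sum over the cubes met by the points $\tau^*$. Neither $u$ nor $v$ moves where all four coordinates are positive. Hence these points lie in finitely many two-dimensional cones, and those with $v\leqslant n$ meet $O(n^2)$ cubes. We also note that
\begin{equation}\label{face}
\Psi(\tau^*)\leqslant(a_2+a_3)m-a_1\tau_1^*\leqslant a_1u\qquad\text{if }\tau_4=0 .
\end{equation}

We claim that $\Psi(\tau^*)\leqslant0$ wherever $\rho_2$ moves. Otherwise exactly one coordinate of $\tau$ vanishes.
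\begin{itemize}
\item If $\tau_4=0$, then $u>0$ by \eqref{face}. So $\tau^*=(v-u,v,v,0)$ and $u/v\in I_2$. Locally $\rho_2=u/\zeta_0$, and $u$ does not move.
\item If $\tau_1=0$, then $\tau^*=(0,u,u,v-u)$ and $u/v\in I_1$. Locally $\rho_2=v$, and $v$ does not move.
\item If $\tau_2=0$ or $\tau_3=0$, then $u$ stays at $0$ and $v$ does not move.
\end{itemize}
This proves the claim. If $\rho_2$ moves and $\rho_2\leqslant n<v$, then $u$ moves, which forces $\tau^*=(0,u,u,v-u)$ with $u\leqslant n$. There $\Psi(\tau^*)\leqslant\min(0,Cn-bv)$, so these points also contribute $O(n^2)$. Thus \eqref{barrier} holds for $j=2$.

Finally, $\rho_3$ moves only where $m=0$ or $\tau_4=0$. In both cases $\Psi(\tau^*)\leqslant a_1u\leqslant a_1\rho_2$, which gives \eqref{barrier} for $j=3$.
\end{proof}

\begin{rem}\label{sub}
A renewable route stays renewable when zero coordinates are appended. Hence, in any dimension, Theorem~\ref{main}(i) applies as soon as some subfamily of the $a_i$, or of the $-a_i$, satisfies (A) or (B). For $q=3$, dominance is possible exactly when the $a_i$ have one sign and their absolute values are the sides of a nondegenerate triangle.
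\end{rem}

\subsection{Extension to elliptically contoured random samples}
Suppose now that, given an unobserved variable $W>0$ with known law, \eqref{model} holds with its covariance matrix multiplied by $W$. These are the mixtures in Nkurunziza (2015) that have a nonnegative weighting function.

\begin{thm}
If $d>2$, $\E W<\infty$ and $\E W^{-q/2}<\infty$, the conclusion of Theorem~\ref{main}(i) holds. In particular, it holds for multivariate $t$ distributions with more than two degrees of freedom.
\end{thm}
\begin{proof}
Take $h$ and the basis from the proof of Theorem~\ref{main}(i), and use the weight $h(X/\varepsilon)$. Put $v=W/\varepsilon^2$. Since $\LL$ commutes with dilations, the reduction in MSE given $W$ is at least
\[
2cW\,\varphi_{v\Gamma}*\LL h-Cc^2\varepsilon^2\varphi_{v\Gamma}*P,
\]
evaluated at $\theta/\varepsilon$. Let $Q=(\varphi_{2\Gamma}*P)(\theta/\varepsilon)>0$, and let $c$ be small.

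For $v\geqslant1$ the reduction is at least $C^{-1}cW\varphi_{v\Gamma}*P\geqslant0$, and for $v\geqslant2$ this is at least $C^{-1}cWv^{-q/2}Q$. For $v<1$ we have $\varphi_{v\Gamma}+\sqrt v\,|\nabla\varphi_{v\Gamma}|\leqslant Cv^{-q/2}\varphi_{2\Gamma}$. By the last part of Proposition~\ref{construction}, the reduction is then at least $-Cc\,\varepsilon^2v^{-q/2}Q$. Its expectation is therefore at least
\[
c\,\varepsilon^qQ\,\big\{C^{-1}\E[W^{1-q/2};\,W\geqslant2\varepsilon^2]-C\varepsilon^2\E W^{-q/2}\big\}.
\]
The braces do not depend on the parameter and are positive for small $\varepsilon$.
\end{proof}

\section{Examples}\label{sec:ex}
\begin{ex}\rm
Every real $k\times k$ matrix $M$ occurs in a nonsingular model: take $A=I$, $\Sigma=I-M'$ and $\Phi=\Sigma'\Sigma+I$. For $M=\mathrm{diag}(10,5,1)$ no combination dominates $\hat\beta$. For $M=\mathrm{diag}(10,5,1,-b)$ with $b>0$, Theorem~\ref{four} shows that some combination dominates $\hat\beta$ if and only if
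\[
8/3<b<9 .
\]
So the answer is not monotone in $b$, and it cannot be found by examining the positive and the negative eigenvalues separately.
\end{ex}

\begin{ex}\rm
Consider normal linear regression with a fixed design $\mathbf X$ of rank $k$ and error variance $\sigma^2$. Let $\Delta$ be the diagonal part of $\mathbf X'\mathbf X$, and suppose $\mathbf X'\mathbf X\neq\Delta$. The simulations of Judge and Mittelhammer (2004) and Nkurunziza (2015) combine least squares with $\tilde\beta=\Delta^{-1}\mathbf X'y$. Here
\[
A-\Sigma'=\sigma^2\{(\mathbf X'\mathbf X)^{-1}-\Delta^{-1}\}
\]
is symmetric with range $V$, so $(\mathcal H)$ holds. It is indefinite, because $\mathbf X'\mathbf X-\Delta$ is nonzero with trace zero and inversion reverses the matrix order.

For $k=3$, therefore, no estimator \eqref{class} dominates least squares, whatever the design. The same holds if the weight also uses the residual variance, since averaging over this independent statistic does not increase the risk.

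If $\mathbf X'\mathbf X=(1-\varrho)I+\varrho\mathbf 1\mathbf 1'$ with $0<\varrho<1$, there are $k-1$ equal positive eigenvalues and one negative eigenvalue. For known $\sigma^2$, Theorem~\ref{four} and Remark~\ref{sub} show that dominance is then possible exactly when $k\geqslant4$.
\end{ex}

\section{Conclusion}\label{sec:con}
When one estimator must work for all parameter values, the condition $k\geqslant3$ has to be replaced by a condition on the correlation. The threshold is $d=2$ in every dimension, and for $q\leqslant4$ the criterion is exact and explicit.

We have not decided the case $d=2$ for $q\geqslant5$, and we do not know whether it is confined to a null set of spectra. Eigenvalues on the imaginary axis are excluded, and the impossibility results are proved only under normality. The weights constructed here establish existence; their gain in risk may be very small.

\appendix
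\section{Appendix}
Let $\Y$ be the space of $y\in\R^q$ with $y_i=y_j$ whenever $a_i=a_j$, and write $y_a$ for the common value. Put $s=(s_1,\dots,s_q)\in\Y$. A {\em track} is a polygonal path $y(u)$ in $\Y$, with a piecewise linear clock $t(u)$, such that on each closed segment every coordinate either satisfies $\dot y_i=s_i\dot t$ or is strictly negative.

\begin{prn}\label{loop}
If there is a renewable route on which $\Psi>0$, there are $\lambda>1$ and a track from some $y^0$ to $\lambda y^0$ on which $\Psi>0$ and $\max_iy_i>0$.
\end{prn}
\begin{proof}
Let $a_i=a_j$. Along the route, $\tau_i-\tau_j$ is locally constant while both coordinates are positive. So either one of them is at least the other throughout, or they vanish together somewhere. Replacing both by their maximum therefore gives a renewable route, and it does not decrease $\Psi$. We may thus assume that the route lies in $\Y$.

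Let $t_0$ be the initial value of the clock. Subtract a small $\delta>0$ from each coordinate that vanishes somewhere, and call the new initial point $y^0$. Travel along the shifted route to its end and back. For each shifted coordinate $y_a$, pause once, with the clock stopped, at a point where $\tau_a=0$. During the pause change $y_a$ by $(\lambda-1)(y^0_a-s_at_0)$, and keep this offset afterwards. Finish with a translation by $(\lambda-1)t_0s$.

The unshifted coordinates have $y_a^0=s_at_0$, so the endpoint is $\lambda y^0$. If $\delta$ is small and $\lambda-1$ is much smaller than $\delta$, this path is a track with the stated properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{certificate}]
Given a renewable route with $\Psi>0$, take the track of Proposition~\ref{loop}. After subdivision its positive part $y^+$ consists of steps, and $\Psi(y^+)\geqslant\Psi(y)>0$. By compactness they are $\alpha$-steps for some $\alpha>2$. With $\tau=(y^0)^+\neq0$ we get $\rho_\alpha(\tau)=\rho_\alpha(\lambda\tau)=\lambda\rho_\alpha(\tau)$. Hence $\rho_\alpha(\tau)=0$ and $d>2$.

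Conversely, let $\alpha>2$ and $\rho_\alpha(\tau)=0$, where $\tau$ has norm 1. All norms in this proof are maximum norms. Fix a large $K$, put $\delta=K^{-q-3}$, and take an $\alpha$-chain from $0$ to $\tau$ of cost less than $\delta$. Replace each point $z$ on a step by $(z-z'-\delta\mathbf 1)^+$, where $z'$ is the vector sum of the preceding jumps. This removes the jumps and keeps zero coordinates at zero. We obtain a route from $0$ to a point of norm at least $1-2\delta$, lying within $2\delta$ of the cone $\{\nu\geqslant\alpha\}$.

For $1\leqslant j\leqslant q+2$, let $R_j$ be the part of this route from the last point of norm $\delta K^j$ onwards. Let $S_j$ be the set of coordinates that never vanish on $R_j$. The $S_j$ increase with $j$, so $S_j=S_{j+1}$ for some $j$. Set the clock to zero at the start of $R_j$. On $R_{j+1}$, replace $\tau_i$ by $(s_it)^+$ for each $i\in S_j$. This changes each point by at most $\delta K^j$ and gives a renewable route.

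Its points have norm at least $(K-1)\delta K^j$ and lie within $2\delta K^j$ of $\{\nu\geqslant\alpha\}$. On that cone, $\Psi$ is at least $(\alpha-2)\min_i|a_i|$ times the norm. So $\Psi>0$ on the new route when $K$ is large.
\end{proof}

\begin{prn}\label{background}
There are a function $w$ and a smooth function $h_0$ on $\R^q$ such that
\[
(1+|x|^2)^{-C}\leqslant w\leqslant(1+|x|^2)^{-1},\qquad \varphi*w\leqslant Cw,\qquad |h_0|+|\LL h_0|\leqslant Cw,
\]
and $\varphi*\LL h_0\geqslant w/C$ outside a compact set.
\end{prn}
\begin{proof}
Group the blocks of \eqref{blocks} by sign, so that $M=M_+\oplus M_-$ and $\LL=\LL_++\LL_-$. Let $w_\pm=(1+|x_\pm|^2)^{-n_\pm}$ with $n_\pm\geqslant1$, and $w=w_+w_-$. Then
\[
\LL_\pm w_\pm/w_\pm=\tr M_\pm-2n_\pm\,x_\pm'M_\pm x_\pm/(1+|x_\pm|^2)
\]
is bounded. The function $\varphi*w_\pm$ lies between two positive multiples of $w_\pm$. The convolution of $\varphi$ with a bounded function of compact support is $o(w_\pm)$ at infinity.

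Choose $n_-$ so that $\LL_-w_-\geqslant w_-$ for $|x_-|\geqslant1$. Then $\ell(x_-)=(\varphi*\LL_-w_-)/(\varphi*w_-)$ satisfies $|\ell|\leqslant\ell_1$ for some $\ell_1$, and $\ell\geqslant1/2$ outside a compact set. Choose $n_+$ so that $-(\LL_++l)w_+\geqslant w_+$ for $|x_+|\geqslant1$ and all constants $|l|\leqslant\ell_1$. For a large fixed $K$, the inequality
\begin{equation}\label{bg}
Kl\varphi-\varphi*(\LL_++l)w_+\geqslant w_+/C
\end{equation}
holds everywhere if $1/2\leqslant l\leqslant\ell_1$. It holds outside a fixed compact set for all $|l|\leqslant\ell_1$.

Put $g=K\varphi_{\varepsilon I}-w_+$. As $\varepsilon\to0$, both $\varphi*\varphi_{\varepsilon I}-\varphi$ and
\[
\varphi*\LL_+\varphi_{\varepsilon I}=-\varepsilon\dv(M_+\nabla\varphi_{(1+\varepsilon)I})
\]
are $o(w_+)$ uniformly. So for small $\varepsilon$ the left side of \eqref{bg} may be replaced by $\varphi*(\LL_++l)g$. Take $h_0=g\,w_-$ and use
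\[
\varphi*\LL h_0=(\varphi*w_-)\{\varphi*\LL_+g+\ell(x_-)\,\varphi*g\}.
\]
If only one sign occurs, take $h_0=-w_+$ or $h_0=w_-$.
\end{proof}

The next proof sends a flux from the origin to infinity. The idea comes from the flow criterion for transience of Lyons (1983).

\begin{proof}[Proof of Proposition~\ref{construction}]
Take the track from $y^0$ to $\lambda y^0$ given by Propositions~\ref{certificate} and \ref{loop}, and call it the loop. There is also an initial track to $y^0$ from a point with all coordinates negative. To see this, let $r>\max_i|y_i^0|$ and $y^1=y^0+rs$. Obtain $y^2$ from $y^1$ by setting the coordinates with $s_i=-1$ equal to $-3r$. Then join $y^2-2rs$, $y^2$, $y^1$ and $y^0$, in this order.

Let $T$ be large, $T_0=T$, and $T_j=T\lambda^{j-1}$ for $j\geqslant1$. Define an infinite track $y(u)$, $u\geqslant0$, as $T_0$ times the initial track on $[0,1]$, and as $T_j$ times the loop on $[j,j+1]$.

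Let $\xi$ have a smooth density supported in the unit ball of $\R^q$, and let $g_y$ be the density of $(e^{y_aB_a}\xi_a)_a$. Then
\begin{equation}\label{transport}
\partial_{y_a}g_y=-\dv_{x_a}(g_yB_ax_a),\qquad \LL g_y=-\sum_as_a\partial_{y_a}g_y .
\end{equation}
We have $\|e^{y_aB_a}\|\leqslant C(1+|y_a|)^qe^{|a|y_a}$ and $g_y\leqslant C\exp(-\sum_i|a_i|y_i)$. Hence there are $\kappa>0$ and $C$, independent of $T$ and $j$, such that for $u\in[j,j+1]$ and $x$ in the support of $g_{y(u)}$:
\begin{enumerate}
\item[(a)] $|\dot y|+|\dot t|\leqslant CT_j$ and $|x|\leqslant e^{CT_j}$;
\item[(b)] $|x_a|\leqslant Ce^{-2\kappa T_j}$ whenever $\dot y_a\neq s_a\dot t$, since then $y_a\leqslant-T_j/C$;
\item[(c)] $(1+|x|^2)g_{y(u)}(x)\leqslant Ce^{-2\kappa T_j}$ if $j\geqslant1$, since then $\Psi(y)\geqslant T_j/C$ and $\max_iy_i>0$.
\end{enumerate}

Let $f(0)=1$ and $f'=e^{-\kappa T_j}$ on $(j,j+1)$, so that $1\leqslant f\leqslant2$ for large $T$. Define
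\[
h_1=\int_0^\infty f\,\dot t\,g_{y(u)}\,du,\qquad \bar g_j=\int_j^{j+1}g_{y(u)}\,du,\qquad P_1=\sum_{j\geqslant0}e^{-\kappa T_j}\bar g_j .
\]
By (a) and (c), $h_1$ is continuous, and $(1+|x|^2)h_1$ and $P_1$ are bounded. Apply \eqref{transport} and integrate by parts in $u$. The term at infinity vanishes by (c), and we get
\[
\LL h_1=g_{y(0)}+P_1+\dv r_1,\qquad (r_1)_a=-\int_0^\infty f\,(\dot y_a-s_a\dot t)\,g_{y(u)}B_ax_a\,du .
\]
By (a) and (b), $|r_1|\leqslant C\sum_jT_je^{-2\kappa T_j}\bar g_j\leqslant CP_1$.

Now $|\nabla\varphi(z)|\leqslant T_j\varphi(z)+Ce^{-T_j^2/8}e^{-|z|^2/4}$. With (a) and the polynomial lower bound on $w$, this gives
\[
|\nabla\varphi|*\bar g_j\leqslant T_j\,\varphi*\bar g_j+Ce^{-T_j^2/8+CT_j}w .
\]
Summing over $j$, we obtain
\[
\varphi*\LL h_1\geqslant\varphi*g_{y(0)}+\tfrac12\varphi*P_1-o(1)\,w\qquad(T\to\infty).
\]

The density $g_{y(0)}$ is supported in the unit ball, so $\varphi*g_{y(0)}(\theta)\geqslant\min_{|z|\leqslant1}\varphi(\theta-z)$. By Proposition~\ref{background}, there are $\delta>0$ and $C$, independent of $T$, with $\frac12\varphi*g_{y(0)}+\delta\,\varphi*\LL h_0\geqslant w/C$. Fix $T$ large and put
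\[
h=h_1+\delta h_0,\qquad P=g_{y(0)}+P_1+w,\qquad r_0=g_{y(0)}+P_1+\delta\LL h_0 .
\]
Then $\varphi*\LL h\geqslant C^{-1}\varphi*P$ and $|r_0|\leqslant CP$.

With $T$ fixed, (c) also holds for $j=0$ after enlarging $C$. Thus $|x||h_1|\leqslant C\sum_jT_je^{-\kappa T_j}\bar g_j^{1/2}$, and the Cauchy--Schwarz inequality gives $h_1^2|x|^2\leqslant CP_1$. Since $h_0^2|x|^2\leqslant Cw$, the proof is complete.
\end{proof}

The remaining argument uses the method of Blyth (1951), with an energy in the spirit of Brown (1971). A {\em mixture} is a function $m=\varphi*\pi$, where $\pi$ is a finite positive measure on $\R^q$. Put
\[
\mathcal E(m)=\int\frac{\{(Mx)'\nabla m(x)\}^2}{m(x)\,|x|^2}\,dx .
\]

\begin{prn}\label{blyth}
Suppose there are mixtures $m_n$, all bounded below by one positive function, with $\mathcal E(m_n)\to0$. Then no estimator of the form \eqref{class} dominates $\hat\beta$.
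\end{prn}
\begin{proof}
Suppose that the MSE of $\hat\beta^S(h,c)$ never exceeds $\tr A$, and fix a parameter value. Regard $M$ as an invertible operator on $V$, and put $R=\hat\beta-AM^{-1}D$. The pair $(D,R)$ determines $(\hat\beta,\tilde\beta)$, and
\[
\mathrm{cov}\big((D,R),\,v'U_1\big)=(Mv,0)\qquad(v\in V).
\]
So the support of $(D,R)$ is the product of $V$ and an affine space. Take coordinates $(X,X_0)$ on this product, scaled so that their covariance matrix is smaller than $I$. By the invariance of the parameter set, their mean can take any value.

Choose $\delta>0$ with $\|D\|^2\geqslant\delta|X|^2$, and put $H=\delta ch/2$. By \eqref{mse},
\[
\E[H^2|X|^2]\leqslant\E[H\,D'U_1].
\]
The Cauchy--Schwarz inequality shows that the left side and $\E|H\,D'U_1|$ are bounded uniformly in the mean. We may therefore randomize the mean with an independent normal vector, chosen so that $(X,X_0)\sim\mathcal N((\theta,0),I)$. Then $\E[D'U_1\mid X,X_0]=(MX)'(X-\theta)$.

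Let $H_1(x)=\E H(x,X_0)$ and $H_2(x)=\E H^2(x,X_0)\geqslant H_1^2(x)$. Integrating over $\theta$ against $\pi$ gives, for $m=\varphi*\pi$,
\[
\int H_2|x|^2m\leqslant-\int H_1\,(Mx)'\nabla m\leqslant\Big(\mathcal E(m)\int H_2|x|^2m\Big)^{1/2},
\]
with a finite left side. Hence $\int H_2|x|^2m_n\leqslant\mathcal E(m_n)\to0$, and $H=0$ almost everywhere. So $\hat\beta^S(h,c)=\hat\beta$ almost surely at the given parameter value, which was arbitrary.
\end{proof}

\begin{prn}\label{transfer}
There is $\Lambda_0$, depending only on $M$, with the following property. Let $F:\OO\to(0,1]$ satisfy $F(0)=1$ and $F(\tau)=O(e^{-\Lambda_0|\tau|})$, and let $\log F$ have Lipschitz constant at most $\Lambda_1$. Then there is a mixture $m_F\geqslant m_*$ with
\[
\mathcal E(m_F)\leqslant C\int_{\Y}\frac{\dot F(y)^2}{F(y^+)}\,e^{\Psi(y)}dy,\qquad
\dot F(y)=\frac d{dt}F\big((y+ts)^+\big)\Big|_{t=0}.
\]
The constant $C$ and the positive function $m_*$ depend only on $M$ and $\Lambda_1$.
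\end{prn}
\begin{proof}
{\em Construction.} Choose an integer $n\geqslant1$ with $2n\mu>\Lambda_1$. On the block $a$, put
\[
G(x)=e^{-x'x/2}\sum_{j<n}\frac{(x'x/2)^j}{j!},\qquad
\chi_a(x)=x'B_ax\;e^{-x'x/2}\,\frac{(x'x/2)^{n-1}}{(n-1)!}\geqslant0 .
\]
Then $\frac d{dt}G(e^{-tB_a}x)=\chi_a(e^{-tB_a}x)$. Therefore
\[
K_a(x,dt)=G(x)\,\delta_0(dt)+\chi_a(e^{-tB_a}x)\,dt
\]
is a probability measure on $[0,\infty)$. Define $m(x)=\int_{\OO\cap\Y}F(\tau)\prod_aK_a(x_a,d\tau_a)$.

{\em A dilation of $m$ is a mixture.} Let $\sigma_a(x)$ be the least $t\geqslant0$ with $|e^{-tB_a}x|\leqslant1$. By \eqref{blocks}, $|e^{-tB_a}x|\leqslant e^{-\mu(t-\sigma_a)}$ for $t\geqslant\sigma_a$, and $|e^{-tB_a}x|\geqslant e^{\mu(\sigma_a-t)}$ for $0\leqslant t<\sigma_a$. Also $|e^{-tB_a}v|\leqslant e^{-\mu t}|v|$ for $t\geqslant0$. It follows that, for real $x,v$ and $t\geqslant0$,
\[
|\chi_a(e^{-tB_a}(x+iv))|\leqslant Ce^{|v|^2-2n\mu|t-\sigma_a(x)|},\qquad
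|G(x+iv)|\leqslant Ce^{|v|^2-2n\mu\sigma_a(x)} .
\]
Write $\sigma(x)=(\sigma_a(x_a))_a\in\Y$. These bounds show that $m$ is entire and that
\begin{equation}\label{complex}
|m(x+iv)|\leqslant Ce^{|v|^2}F(\sigma(x)),\qquad m(x)\geqslant F(\sigma(x))/C .
\end{equation}
The second inequality is Jensen's inequality, since $|\tau-\sigma(x)|$ has bounded mean under $\prod_aK_a$.

Each $\sigma_a$ changes by at most $(\log2)/\mu$ over a unit distance. Cauchy's estimates and \eqref{complex} therefore give
\[
|m(x+iv)-m(x)|\leqslant C|v|e^{2|v|^2}m(x).
\]
Let $\xi,\xi'$ be independent standard normal vectors. We use the classical inversion formula for Gaussian convolution, and put $\pi(\theta)=\E\,m(\varepsilon\theta+i\varepsilon\xi)$. This is real by the symmetry of $\xi$. For a small $\varepsilon$ depending only on $M$ and $\Lambda_1$,
\[
\tfrac12m(\varepsilon\theta)\leqslant\pi(\theta)\leqslant\tfrac32m(\varepsilon\theta).
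\]
The set $\{\sigma_a\leqslant t\}$ has volume $Ce^{t\tr B_a}$, so $\pi$ is integrable if $\Lambda_0$ is large. By the mean value property,
\[
\varphi*\pi(x)=\E\,m(\varepsilon x+\varepsilon(\xi'+i\xi))=m(\varepsilon x).
\]
Thus $m_F(x)=m(\varepsilon x)$ is a mixture. It is at least $m_*(x)=C^{-1}e^{-\Lambda_1|\sigma(\varepsilon x)|}$, and $\mathcal E(m_F)=\varepsilon^{2-q}\mathcal E(m)$.

{\em The energy.} Let $\chi_y(x)=\prod_a\chi_a(e^{-y_aB_a}x_a)$, and let $dy=\prod_ady_a$. If no $x_a$ is zero, then $m(x)=\int_\Y F(y^+)\chi_y(x)\,dy$, and so
\[
m(e^{tM}x)=\int_\Y F\big((y+ts)^+\big)\chi_y(x)\,dy .
\]
Since $F$ is Lipschitz, we may differentiate at $t=0$. The Cauchy--Schwarz inequality then yields
\[
\frac{\{(Mx)'\nabla m(x)\}^2}{m(x)}\leqslant\int_\Y\frac{\dot F(y)^2}{F(y^+)}\chi_y(x)\,dy .
\]
It remains to show that $\int\chi_y(x)|x|^{-2}dx\leqslant Ce^{\Psi(y)}$.

For an invertible $l\times l$ matrix $Q$, the average of $|Qz|^{-l}$ over the unit sphere is $1/|\det Q|$. So the average of $|Qz|^{-2}$ is at most $|\det Q|^{-2/l}$, by Jensen's inequality if $l\geqslant2$ and trivially if $l=1$. Bounding $\chi_a$ by $C|z|^{2n}e^{-|z|^2/2}$, we obtain
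\[
\int\chi_a(z)\,|e^{y_aB_a}z|^{-2}dz\leqslant Ce^{-2|a|y_a}.
\]
Now substitute $x_a=e^{y_aB_a}z_a$ in every block, with Jacobian $\exp(\sum_i|a_i|y_i)$, and use $|x|\geqslant|x_a|$ for the block that maximizes $|a|y_a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{obstruction}]
Condition \eqref{barrier} persists when $\Lambda$ is increased. Put
\[
F=\exp\Big\{-\sum_j\psi_j(\rho_j)\Big\},\qquad
\psi_j(r)=\delta_j\log(1+r)+r/T_j+\Lambda(r-R_j)^+,
\]
with $0<\delta_j\leqslant1\leqslant T_j,R_j$. For large $\Lambda$, Proposition~\ref{transfer} applies, with $\Lambda_1$ independent of the $\delta_j,T_j,R_j$.

For almost every $y\in\Y$ no coordinate of $y$ is zero, and
\[
|\dot F(y)|\leqslant CF(y^+)\sum_j\psi_j'(\rho_j(y^+))\,\mathbb I\{\rho_j\text{ moves at }y^+\},
\]
where $\psi_j'$ is the right derivative. No function moves at $0$, and $\Psi(y)=\Psi(y^+)-\sum_i|a_i|y_i^-$ when $y^+\neq0$. So the integral of $e^{\Psi}$ over $\{y\in\Y:0\neq y^+\in z+[0,1)^q\}$ is at most $Ce^{\Psi(z)}$.

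In the $j$th term, use $e^{-\psi_i(r)}\leqslant e^{\Lambda R_i}e^{-\Lambda r}$ for $i<j$ and $e^{-\psi_i}\leqslant1$ for $i>j$. Split the range of $1+\rho_j$ dyadically and apply \eqref{barrier}. This gives
\[
\mathcal E(m_F)\leqslant\sum_jC_j\sum_{l\geqslant0}4^l\sup_{2^l\leqslant1+r\leqslant2^{l+1}}\psi_j'(r)^2e^{-\psi_j(r)},
\]
where $C_j$ depends on the parameters only through $R_1,\dots,R_{j-1}$. The inner sum is at most
\[
C\Big\{\delta_j+T_j^{-\delta_j}+\sum_{l:\,2^{l+1}>R_j}4^le^{-2^l/T_j}\Big\}.
\]
It can be made as small as we wish by choosing $\delta_j$, then $T_j$, then $R_j$. Doing so for $j=1,\dots,J$ in turn makes $\mathcal E(m_F)$ arbitrarily small, while $m_F\geqslant m_*$. Proposition~\ref{blyth} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{berger} Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. {\it Annals of Statistics}, {\bf 4}, 223--226.
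\bibitem{blyth} Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. {\it Annals of Mathematical Statistics}, {\bf 22}, 22--42.
\bibitem{bock} Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. {\it Annals of Statistics}, {\bf 3}, 209--218.
\bibitem{brown71} Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. {\it Annals of Mathematical Statistics}, {\bf 42}, 855--903.
\bibitem{brown75} Brown, L. D. (1975). Estimation with incompletely specified loss functions (the case of several location parameters). {\it Journal of the American Statistical Association}, {\bf 70}, 417--427.
\bibitem{green} Green, E. J., and Strawderman, W. E. (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. {\it Journal of the American Statistical Association}, {\bf 86}, 1001--1006.
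\bibitem{hansen} Hansen, B. E. (2016). Efficient shrinkage in parametric models. {\it Journal of Econometrics}, {\bf 190}, 115--132.
\bibitem{jing} Jing, W., Chen, X., Duan, Y., Wang, K., and Zhang, Y. (2026). Tuning-free covariance-aware sequential shrinkage for multi-source estimation. arXiv:2606.30615.
\bibitem{jm} Judge, G. G., and Mittelhammer, R. C. (2004). A semiparametric basis for combining estimation problems under quadratic loss. {\it Journal of the American Statistical Association}, {\bf 99}, 479--487.
\bibitem{kim} Kim, T.-H., and White, H. (2001). James--Stein-type estimators in large samples with application to the least absolute deviations estimator. {\it Journal of the American Statistical Association}, {\bf 96}, 697--705.
\bibitem{lyons} Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. {\it Annals of Probability}, {\bf 11}, 393--402.
\bibitem{nk} Nkurunziza, S. (2015). On combining estimation problems under quadratic loss: a generalization. arXiv:1509.01541.
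\bibitem{rosenman} Rosenman, E., Basse, G., Owen, A., and Baiocchi, M. (2020). Combining observational and experimental datasets using shrinkage estimators. arXiv:2002.06708.
\bibitem{stein} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. {\it Annals of Statistics}, {\bf 9}, 1135--1151.
\bibitem{tan} Tan, Z. (2015). Improved minimax estimation of a multivariate normal mean under heteroscedasticity. {\it Bernoulli}, {\bf 21}, 574--603.
\end{thebibliography}
\end{document}
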